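# How Far Beyond Trees? Sharp Thresholds for Linear Log-Bivariate Classification in Bounded Pairwise Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When both classes are forest-structured, the Bayes classifier is linear in the logarithms of their univariate and bivariate densities. The sparse log-bivariate density classifier (SLB) uses these features without the forest assumption. We ask how far this can go when the densities are known and the weights are optimal. We consider two equally likely classes of pairwise Markov random fields on $d$ variables, with maximum degree $\Delta\ge3$, bounded vertex potentials, and edge potentials bounded by $\beta$. If $(\Delta-1)\tanh\beta<1$, a rule with $O(d)$ features has error at most $(4R^*)^c$, where $R^*$ is the Bayes error and $c>0$ does not depend on $d$. If $(\Delta-1)\tanh\beta>1$, we construct, for some $c>0$ and all large $d$, classes with $R^*\le\exp(-d^c)$ on which every linear log-bivariate rule has error at least $1/2-d^{-c}$. For forests in which disjoint pairs of sibling leaves may be joined, the same transition occurs at the Kesten–Stigum threshold $(\Delta-1)\tanh^2\beta=1$.

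## 1. Introduction

Let $Y\in\{-1,+1\}$ be a uniformly distributed label, and let $\mathbf X\in[0,1]^d$ have density $p_y$ given $Y=y$. The smallest possible misclassification error, $R^*$, is attained by thresholding $\log(p_+/p_-)$. Since a $d$-dimensional density is hard to estimate, many classifiers use only low-order marginals $p_{y,S}(x_S)$, where $S\subseteq\{1,\dots,d\}$.

Tenzer et al. (2020) observed that for forest-structured classes, $\log(p_+/p_-)$ belongs to
$$
\mathcal W=\operatorname{span}\big\{1,\ \log p_{y,S}(x_S)\ :\ y=\pm1,\ |S|\in\{1,2\}\big\}.
$$
Their SLB classifier drops the forest assumption and fits a linear SVM to estimates of these features. Their main theorem compares its hinge risk with that of an oracle SVM in $\mathcal W$. It does not say whether the oracle is a good classifier.

The oracle's error, under any loss, penalty or feature selection rule, is at least
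$$
R_{\rm lin}=\inf_{W\in\mathcal W}\ \tfrac12\big[P_+(W\le0)+P_-(W>0)\big].
$$
On forests $R_{\rm lin}=R^*$. For general distributions no comparison is possible, because two well-separated classes can share all their bivariate marginals. The natural intermediate case is that of pairwise Markov random fields, which are determined by their bivariate marginals. For which sparse pairwise models does a small $R^*$ force a small $R_{\rm lin}$, uniformly in the dimension?

We answer this question for maximum degree $\Delta\ge3$, bounded vertex potentials, and edge potentials bounded by $\beta$, apart from one critical value of $\beta$. Call a graph a *decorated forest* if it is obtained from a forest by adding disjoint edges, each joining two leaves with a common neighbor. With $\theta=\tanh\beta$, our results are as follows.

| Graphs of maximum degree $\Delta$ | $R_{\rm lin}\le(4R^*)^c$ for all pairs of classes | Some pairs have $R^*\to0$ and $R_{\rm lin}\to\frac12$ |
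|---|---|---|
| All graphs | $(\Delta-1)\theta<1$ | $(\Delta-1)\theta>1$ |
| Decorated forests | $(\Delta-1)\theta^2<1$ | $(\Delta-1)\theta^2\ge1$ |

Thus the log-bivariate features remain useful on graphs with many cycles, up to the uniqueness threshold of the Ising model on a regular tree. At stronger interactions, even pendant triangles on a forest can make every linear rule useless. In our examples the bivariate densities are bounded above and below by constants that do not depend on $d$.

Section 2 reviews related work, and Section 3 describes the model and the examples. Section 4 states the upper and lower bounds, and Section 5 discusses open questions. All proofs are in the appendix.

## 2. Background

We first review classifiers built from marginals, and then the two thresholds.

### 2.1 Classifiers Built from Marginal Densities

Fan et al. (2016) fitted linear rules to univariate log-density ratios, and SLB adds the bivariate terms. To our knowledge, the best classifier in $\mathcal W$ has not been compared with the Bayes classifier, uniformly in $d$, for nonparametric pairwise models with cycles.

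The closest positive result that we know is due to Bickel and Levina (2004). For Gaussian classes with a common covariance, naive Bayes retains a fixed fraction of the Mahalanobis distance if the correlation matrix has bounded condition number. Our upper bound is a nonparametric, bivariate analogue.

Weighted sums of log marginals are also known as composite likelihoods (Lindsay, 1988). Cox and Reid (2004) showed that pairwise likelihood can behave poorly on a long, strongly correlated sequence. Our examples also use long-range correlation, but they must defeat every choice of weights. Heinemann and Globerson (2011) studied a different limitation of tree-based formulas on graphs with cycles, namely which marginals can be matched by learning with the Bethe approximation.

Daskalakis and Pan (2017) and Ding et al. (2021) bounded divergences between graphical models by sums of divergences between their marginals. Lemma 2 below is a bound of this kind, and starts from the same identity for the symmetrized Kullback–Leibler divergence as Ding et al. It holds for every $\beta$. In our examples the marginals of the two classes therefore differ substantially in total, but no linear rule can exploit the difference.

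### 2.2 The Uniqueness and Kesten–Stigum Thresholds

The Ising model on a graph gives $\sigma\in\{\pm1\}^V$ a probability proportional to $\exp(\beta\sum_{uv\in E}\sigma_u\sigma_v)$. On the infinite $\Delta$-regular tree its Gibbs measure is unique exactly when $(\Delta-1)\theta\le1$. Uniqueness thresholds are known to govern the complexity of approximate counting (Weitz, 2006; Sly, 2010). Under the free measure, distant spins retain information about the root exactly when $(\Delta-1)\theta^2>1$ (Kesten and Stigum, 1966; Evans et al., 2000).

We borrow three ideas from this literature. The first is to bound correlations by sums over self-avoiding paths (Fisher, 1967). The second is to change a boundary condition one edge at a time (Goldberg et al., 2005). The third is to control variances by the spectral norm of an influence matrix (Anari et al., 2020).

## 3. Pairwise Models and a Hard Family

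Fix an integer $\Delta\ge3$ and constants $\beta>0$ and $L\ge0$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on these three numbers and may change from line to line.

**Assumption 1.** For each $y$ there is a graph $G_y$ on $\{1,\dots,d\}$, of maximum degree at most $\Delta$, such that
$$
p_y(\mathbf x)\propto\exp\Big(\sum_v\psi^y_v(x_v)+\sum_{uv\in E(G_y)}\psi^y_{uv}(x_u,x_v)\Big),\tag{1}
$$
with measurable potentials satisfying $|\psi_v^y|\le L$ and $|\psi^y_{uv}|\le\beta$.

**Remark 1.** Let $D=4(L+\Delta\beta)$. For $|S|\le2$, the conditional density of $x_S$ given the other variables lies in $[e^{-D},e^D]$, and hence so does $p_{y,S}$. The boundedness assumption of Tenzer et al. (2020) thus holds uniformly in $d$.

In our examples each variable has two or four states, and densities are taken with respect to the uniform distribution. Identifying the states with subsets of $[0,1]$ of equal measure gives models of the form (1), with the same features and errors.

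The basic component is a triangle with variables $\tau\in\{\pm1\}$, $a=(a',a'')\in\{\pm1\}^2$ and $b\in\{\pm1\}$. Put $\gamma=\beta/4$ and
$$
\alpha=a'\,\mathbf 1\{a''=1\},\qquad h=a''b,\qquad \pi_0(\tau,a,b)=1+\tau\tanh\big(\gamma(\alpha+b)\big).
$$
The *flip* $(\tau,a',a'',b)\mapsto(-\tau,-a',a'',-b)$ preserves $\pi_0$ and negates $h$.

**Lemma 1.** *The density $\pi_0$ extends to a family $\pi_\delta$, defined and smooth for $\delta$ near $0$, with the following properties.*

*(a) $\pi_\delta$ is a pairwise model with no vertex potentials and with edge potentials bounded by $\beta$.*

*(b) Its $(\tau,a)$ and $(\tau,b)$ marginals do not depend on $\delta$, its $(a,b)$ marginal is $1+\delta h$, and each variable is uniform.*

*(c) $\mathbb E_\delta[h\mid\tau]=\delta+\kappa(\delta)\tau$, where $\kappa(\cdot)$ is even and $\kappa:=\kappa(0)=\frac14\tanh2\gamma-\frac12\tanh\gamma\ne0$.*

A *backbone* is a graph of maximum degree at most $\Delta$ with $n\ge1$ marked vertices, each of degree at most one. Let $\mu$ be the density of its Ising model, and let $\tau_1,\dots,\tau_n$ be the marked spins. Let $\chi\in[1,n]$ be the largest eigenvalue of $\Sigma=(\mathbb E\,\tau_i\tau_j)_{i,j}$, and let $\xi$ be a corresponding unit eigenvector.

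Attaching a triangle to each marked vertex gives a *block*. For $y\in\{-1,0,1\}$, define the block density
$$
\mu(\sigma)\prod_{i=1}^n\pi_{y\delta\xi_i}(\tau_i,a_i,b_i).\tag{2}
$$
The distribution $P_y$ consists of $m$ independent blocks. The classes are $P_+$ and $P_-$, and $P_0$ is a reference distribution. For small $\delta$ all three satisfy Assumption 1 on a common graph, with no vertex potentials.

The label shifts the mean of $h_i$ by $y\delta\xi_i$. However, $h_i$ also contains a term close to $\kappa\tau_i$, and these terms fluctuate together when $\chi$ is large. A good classifier subtracts them. A classifier in $\mathcal W$ cannot, because all its other features are invariant under the flip.

## 4. Theoretical Analysis

We prove an upper bound in terms of a matrix of path weights and a lower bound in terms of $\chi$. The thresholds follow by evaluating these two quantities.

### 4.1 An Upper Bound from Path Weights

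Let $G=G_+\cup G_-$, and let $\mathcal S$ consist of the singletons and the edges of $G$. Define
$$
\ell_S=\log\frac{p_{+,S}}{p_{-,S}},\qquad W_0=\sum_{S\in\mathcal S}\ell_S\in\mathcal W,\qquad H=\sum_{S\in\mathcal S}\|\ell_S\|^2,
$$
where norms of functions are $L^2$ norms for Lebesgue measure.

**Lemma 2.** *Under Assumption 1, $\mathrm{KL}(P_+\|P_-)\le CH$.*

For a graph with edge strengths $\beta_e$, let $\Gamma(u,v)$ be the sum of $\prod_e\tanh\beta_e$ over all self-avoiding paths from $u$ to $v$, with $\Gamma(u,u)=1$. We write $\Gamma_{G',\beta'}$ for this matrix when all edges of $G'$ have strength $\beta'$. Matrix norms are spectral norms.

**Lemma 3.** *Consider a pairwise model on $G$ with bounded vertex potentials and $|\psi_e|\le\beta_e$. For all bounded functions $g_S(x_S)$,*
$$
\operatorname{Var}\Big(\sum_{S\in\mathcal S}g_S\Big)\le2(2\Delta+1)\,\|\Gamma\|\sum_{S\in\mathcal S}\operatorname{Var}(g_S).
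$$

Let $R_\phi(W)=\mathbb E\max\{0,1-YW(\mathbf X)\}$ be the hinge risk.

**Proposition 4.** *Suppose that Assumption 1 holds, and that $\|\Gamma_{G_y,\beta'}\|\le K$ for both classes and some $\beta'>\beta$. Then there are $t\in(0,1]$ and $c>0$, depending only on $\Delta,\beta,L,\beta',K$, such that*
$$
R_{\rm lin}\le R_\phi(tW_0)\le(4R^*)^c.\tag{3}
$$

### 4.2 A Lower Bound for All Linear Rules

Consider the family (2). Let $N$ be an integer that is at least the number of vertices in a block and at least a sufficiently large constant. Set
$$
\delta=N^{-16},\qquad z=\delta\sqrt m,\qquad \bar\chi=1-\kappa^2+\kappa^2\chi\ \ge1.
$$
We write $\operatorname{osc}(g)=\sup g-\inf g$, and $\Phi$ for the standard normal distribution function.

**Lemma 5.** *Every $W\in\mathcal W$ is a sum $\sum_{j=1}^mW_j$, where $W_j$ depends only on block $j$. With $s_j^2=\operatorname{Var}_0(W_j)$, the summands satisfy*
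$$
\mathbb E_yW_j-\mathbb E_0W_j=y\nu_j,\qquad|\nu_j|\le\frac{\delta s_j}{\sqrt{\bar\chi}},\qquad\operatorname{osc}(W_j)\le CN^2s_j.\tag{4}
$$

**Proposition 6.** *If $1\le z\le N$, then*
$$
R^*\le e^{-z^2/2}\qquad\text{and}\qquad R_{\rm lin}\ge\Phi\big(-z/\sqrt{\bar\chi}\,\big)-C/N.
$$

The two errors are far apart whenever $1\ll z\ll\sqrt\chi$.

### 4.3 The Two Thresholds

**Theorem 7 (graphs of bounded degree).** *Let $\theta=\tanh\beta$.*

*(i) If $(\Delta-1)\theta<1$, then (3) holds for every $d$ and every pair of classes satisfying Assumption 1, with $t$ and $c$ depending only on $\Delta,\beta,L$.*

*(ii) If $(\Delta-1)\theta>1$, there is $c>0$ such that, for every sufficiently large $d$, some pair of classes satisfying Assumption 1 on a common graph has*
$$
R^*\le\exp(-d^c)\qquad\text{and}\qquad R_{\rm lin}\ge\tfrac12-d^{-c}.
$$

**Theorem 8 (decorated forests).** *If $G_+$ and $G_-$ are required to be decorated forests, both parts of Theorem 7 hold with $(\Delta-1)\theta^2$ in place of $(\Delta-1)\theta$. If $(\Delta-1)\theta^2=1$, then for every sufficiently large $d$ some such pair has*
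$$
R^*\le\exp\big(-c\sqrt{\log d}\,\big)\qquad\text{and}\qquad R_{\rm lin}\ge\tfrac12-C(\log d)^{-1/4}.
$$

A loss in the exponent is unavoidable even below the thresholds.

**Proposition 9.** *For every $\beta>0$, no bound $R_{\rm lin}\le C(R^*)^c$ with $c>1-\kappa^2$ holds uniformly in $d$ under Assumption 1, even on disjoint unions of triangles.*

**Remark 2.** These results describe the oracle of Tenzer et al. (2020), which uses all features and weights of Euclidean norm at most $B$. The weights of $tW_0$ have norm at most $\sqrt{2(\Delta+1)d}$. Below the thresholds, the oracle hinge risk is therefore at most $(4R^*)^c$ once $B$ is this large.

Conversely, $R_\phi(W)$ is at least the integral over $u\in[-1,1]$ of the error of the rule $W>u$. Hence $R_\phi(W)\ge2R_{\rm lin}$ for all $W\in\mathcal W$. In our examples the oracle hinge risk thus tends to $1$, the risk of $W=0$, for every $B$.

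**Remark 3.** Theorem 7(ii) is optimal up to the value of $c$. Indeed, $\mathrm{KL}(P_+\|P_-)\le Cd$, so $R^*\ge e^{-Cd}$ by (5) below. If $R^*\le1/8$, then (5) and Lemma 2 give $\|\ell_S\|^2\ge c/d$ for some $S$. As the marginals are bounded above and below, their total variation distance is then at least $c/d$, and $R_{\rm lin}\le1/2-c/d$.

**Remark 4.** The lower bounds persist if the raw variables $x_v$ are added to $\mathcal W$, an extension suggested by Tenzer et al. (2020). To see this, let the state of $v$ be a function of $|x_v-\frac12|$. The signs of the $x_v-\frac12$ are then fair coins, independent of each other and of the absolute values. Adding $\sum_vr_v(x_v-\frac12)$ to $W_j$ changes no mean, adds $\|r\|^2/12$ to $s_j^2$, and adds at most $\sqrt N\|r\|$ to the oscillation. So (4) still holds, and the proof of Proposition 6 uses no other property of the $W_j$.

## 5. Discussion

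For bounded pairwise models of bounded degree, the worst-case reach of linear log-bivariate classification is set by the decay of correlations. Below the thresholds, an unweighted rule with $O(d)$ features attains a fixed fraction of the optimal error exponent. Above them, exact densities and optimal weights can still give chance performance.

Two questions remain. We have not settled the critical case $(\Delta-1)\tanh\beta=1$ on general graphs. Also, our examples contain triangles, and we do not know whether the same failure occurs on graphs of large girth.

The examples also suggest a practical change. There, $\tau_i$ is useless alone but essential for removing shared noise, and its log-density is constant. Features that estimate the conditional mean of an informative term given neighboring variables would restore the missing correction.

## Appendix A. Proofs

Besides the Hoeffding and Berry–Esseen inequalities, we use four published results.

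- The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) gives
$$
4R^*\ge\exp\big(-\mathrm{KL}(P_+\|P_-)\big).\tag{5}
$$
- Suppose each of $k$ independent variables gives probability at most $1-\eta$ to every interval of length $\lambda$. By the Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2), their sum gives probability at most $C/\sqrt{k\eta}$ to every such interval, with $C$ absolute.
- In the Ising model, correlations are nonnegative and do not increase when edges are deleted (Griffiths, 1967). Two spins joined by a path of length $r$ thus have correlation at least $\theta^r$.
- For $g\ge3$ there is a $\Delta$-regular graph with girth at least $g$ and at most $4\Delta^g$ vertices (Erdős and Sachs, 1963).

We also use an elementary comparison. If $q,q'$ are densities on a unit cube with values in $[e^{-D},e^D]$, then
$$
\mathrm{KL}(q\|q')\asymp\|\log(q/q')\|^2\asymp\|q-q'\|^2,\tag{6}
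$$
with constants depending only on $D$. This follows by writing $\mathrm{KL}(q\|q')=\int[q\log(q/q')-q+q']$ and comparing the integrands.

**Proof of Lemma 1.** We have
$$
\pi_0=\exp\big(\gamma\tau\alpha+\gamma\tau b-\log\cosh(\gamma(\alpha+b))\big),
$$
so $\pi_0$ is a pairwise model with potentials bounded by $2\gamma=\beta/2$. Averaging over $\tau$ shows that $(a,b)$ is uniform, and flip invariance shows that $\tau$ is uniform.

Choose a basis $1,f_1,\dots,f_r$ of the space of sums of functions of pairs, with each $f_i$ a function of one pair. Consider the exponential family proportional to $\pi_0\exp(\sum_i\lambda_if_i)$. Its log-partition function has a positive definite Hessian. The map from $\lambda$ to the means of the $f_i$ is therefore injective and a local diffeomorphism.

For small $\delta$, let $\pi_\delta$ be the member with the same means, and hence the same pair marginals, as the density $\pi_0+\delta h$. Then $\lambda$ is a smooth function of $\delta$ that vanishes at $0$, which gives (a). Since $h$ averages to zero over either $a$ or $b$, we obtain (b).

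The flip maps $\pi_\delta$ to a member of the family with the pair marginals of $\pi_{-\delta}$, and hence to $\pi_{-\delta}$. Since $h\tau$ is flip invariant, $\kappa(\delta):=\mathbb E_\delta[h\tau]$ is even. As $\tau$ is uniform and $\mathbb E_\delta h=\delta$, we get $\mathbb E_\delta[h\mid\tau]=\delta+\kappa(\delta)\tau$. Finally, conditioning on $a''$ gives
$$
\kappa=\tfrac12\mathbb E\big[b\tanh(\gamma(a'+b))\big]-\tfrac12\tanh\gamma=\tfrac14\tanh2\gamma-\tfrac12\tanh\gamma<0.\qquad\blacksquare
$$

**Proof of Lemma 2.** Write $f=\log(p_+/p_-)=f_\emptyset+\sum_{S\in\mathcal S}f_S$, where $f_\emptyset$ is constant and each $f_S$ integrates to zero in each of its variables. Let $F=\sum_{S\in\mathcal S}\|f_S\|^2$ and $J=\mathrm{KL}(P_+\|P_-)+\mathrm{KL}(P_-\|P_+)$. By Cauchy–Schwarz and (6),
$$
J=\sum_{S\in\mathcal S}\int f_S\,(p_{+,S}-p_{-,S})\le C\sqrt{FH}.
$$
It thus suffices to prove $F\le CJ$.

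Let $k_S$ be the $P_+$-expectation of the divergence $\mathrm{KL}(P_+(\cdot\mid x_{S^c})\,\|\,P_-(\cdot\mid x_{S^c}))$. Since $G$ has degree at most $2\Delta$, we can split $\mathcal S$ into at most $C$ families, each consisting of disjoint sets with no edges between them. Given the variables outside a family, its members are independent under both classes. By the chain rule, the sum of $k_S$ over one family is at most $J$. Hence $\sum_Sk_S\le CJ$.

The logarithm of the ratio of the two conditional densities of $x_S$ is $f$ plus a function of $x_{S^c}$. Remark 1 and (6) therefore give
$$
k_S\ge c\,\mathbb E_+\Big[\inf_{r\in\mathbb R}\int\big(f(x_S,X_{S^c})-r\big)^2dx_S\Big].
$$
If $S$ is an edge, every term of $f$ other than $f_S$ involves at most one variable of $S$, and so is orthogonal to $f_S$. Thus $\|f_S\|^2\le Ck_S$. If $S=\{v\}$, the infimum equals $\|f_v+\sum_{u\sim v}f_{uv}(X_u,\cdot)\|^2$. Since $p_{+,u}\le e^D$, the triangle inequality gives
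$$
\|f_v\|^2\le C\Big(k_v+\sum_{u\sim v}\|f_{uv}\|^2\Big).
$$
Summing these bounds yields $F\le CJ$. $\blacksquare$

**Proof of Lemma 3.** For vertex sets $S$ and $B$, put $\Gamma(S,B)=\sum_{u\in S,\,v\in B}\Gamma(u,v)$. We first show that on any graph, for any bounded vertex potentials and any bounded $g(x_B)$,
$$
\operatorname{osc}\big(\mathbb E[g\mid x_v]\big)\le\Gamma(v,B)\operatorname{osc}(g).\tag{7}
$$
We use induction on the number of vertices. If $v\in B$, then $\Gamma(v,B)\ge1$ and (7) is immediate.

Otherwise, conditioning on $x_v$ gives a model on the graph without $v$, in which each neighbor $u$ has the additional vertex potential $\psi_{uv}(\cdot,x_v)$. Pass from one value of $x_v$ to another by changing these potentials one neighbor at a time.

The step at $u$ does not change the conditional law given $x_u$. It changes the log-odds of any event concerning $x_u$ by at most $4\beta_{uv}$, and hence its probability by at most $\tanh\beta_{uv}$. By induction, the step changes the mean of $g$ by at most
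$$
\tanh(\beta_{uv})\,\Gamma^{-v}(u,B)\operatorname{osc}(g),
$$
where $\Gamma^{-v}$ counts only paths avoiding $v$. Summing over $u$ proves (7).

For $|S|=2$, change the two coordinates one at a time, applying (7) to the model conditioned on the other coordinate. Deleting a vertex cannot increase $\Gamma$, so
$$
\operatorname{osc}\big(\mathbb E[g\mid x_S]\big)\le\Gamma(S,B)\operatorname{osc}(g).
$$

Now fix $S,B\in\mathcal S$. The operator $Tg=\mathbb E[\mathbb E[g\mid x_S]\mid x_B]$ is self-adjoint and positive semidefinite on centered square-integrable functions of $x_B$. For bounded centered $g$ with $\mathbb Eg^2=1$, the spectral theorem and Jensen's inequality give
$$
(\mathbb E[g\,Tg])^r\le\mathbb E[g\,T^rg]\le\operatorname{osc}(T^rg)\le\Gamma(S,B)^{2r}\operatorname{osc}(g).
$$
Taking $r$th roots and letting $r\to\infty$ shows that $\operatorname{Var}(\mathbb E[g\mid x_S])\le\Gamma(S,B)^2$. Consequently,
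$$
|\operatorname{Cov}(g_S,g_B)|\le\Gamma(S,B)\sqrt{\operatorname{Var}(g_S)\operatorname{Var}(g_B)}.
$$
With $\zeta_u=\sum_{S\ni u}\sqrt{\operatorname{Var}(g_S)}$, the variance of the sum is at most $\zeta^{\mathsf T}\Gamma\zeta$. Each vertex lies in at most $2\Delta+1$ members of $\mathcal S$, so $\|\zeta\|^2\le2(2\Delta+1)\sum_S\operatorname{Var}(g_S)$. $\blacksquare$

**Proof of Proposition 4.** By Remark 1, $|\ell_S|\le2D$. Let
$$
\varepsilon=\min\{\beta'-\beta,\ 1/(2\Delta K)\},\qquad t_0=\min\{1,\ \varepsilon/(2D)\}.
$$
For $0\le t\le t_0$, the density proportional to $e^{-tW_0}p_+$ is a pairwise model on $G$. Its vertex potentials are bounded by $L+\varepsilon$. Its edge potentials are bounded by $\beta'$ on $G_+$ and by $\varepsilon$ elsewhere.

Split each path at its edges outside $G_+$. With $\Gamma_+=\Gamma_{G_+,\beta'}$ and $A$ the adjacency matrix of $G_-$, this gives the entrywise bound
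$$
\Gamma\le\sum_{r\ge0}\Gamma_+(\varepsilon A\Gamma_+)^r.
$$
Hence $\|\Gamma\|\le2K$. As in Remark 1, the univariate and bivariate densities of the tilted model are bounded by a constant. Lemma 3 then bounds the variance of $W_0$ under this model by $CH$.

That variance is the second derivative of $t\mapsto\log\mathbb E_+e^{-tW_0}$. Also, $\mathbb E_+W_0=\sum_S\mathrm{KL}(p_{+,S}\|p_{-,S})\ge cH$ by (6). Taylor's theorem gives
$$
\log\mathbb E_+e^{-tW_0}\le-ctH+Ct^2H,\qquad0\le t\le t_0.
$$
The same bound holds for $\log\mathbb E_-e^{tW_0}$. Fix a sufficiently small constant $t$. Since $\max\{0,1-u\}\le e^{-u}$, we obtain $R_\phi(tW_0)\le e^{-cH}$. Lemma 2 and (5) now give the second inequality in (3). The first holds because the hinge loss dominates the 0–1 loss. $\blacksquare$

**Proof of Lemma 5.** All variables are uniform and the blocks are independent. The univariate features, and the features of pairs from different blocks, therefore vanish.

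Within a block, the triangles are independent given $\sigma$. By Lemma 1(b), the conditional law of a single $a_i$ or $b_i$ does not depend on $y$. So every pair other than the pairs $(a_i,b_i)$ has the same marginal under $P_-$, $P_0$ and $P_+$. These marginals are invariant under the map that negates $\sigma$ and flips every triangle, because this map acts coordinatewise and preserves $P_0$.

The remaining features, $\log(1\pm\delta\xi_ih_i)$, are affine in $h_i\in\{\pm1\}$. Hence
$$
W_j=U+\sum_iw_ih_i,
$$
where $U$ is flip invariant and has the same mean under all three laws. In particular $\nu_j=\delta\langle w,\xi\rangle$.

The sum $\sum_iw_ih_i$ is odd under the flip, so it is uncorrelated with $U$ under $P_0$. Conditioning on $\sigma$ and using Lemma 1(c), we get
$$
s_j^2\ge\operatorname{Var}_0\Big(\sum_iw_ih_i\Big)=(1-\kappa^2)\|w\|^2+\kappa^2w^{\mathsf T}\Sigma w\ge\bar\chi\,\langle w,\xi\rangle^2.
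$$
This is the bound on $\nu_j$.

It remains to bound the oscillation. Since $W_j$ is a sum of functions of pairs, its mixed second differences in two coordinates $u,v$ do not depend on the other coordinates. Given those coordinates, each state of $(x_u,x_v)$ has $P_0$-probability at least $c$, and the expected conditional variance is at most $s_j^2$. Every mixed difference is therefore at most $Cs_j$ in absolute value.

Similarly, for each $u$ there is a configuration of the other coordinates at which all first differences in $u$ are at most $Cs_j$ in absolute value. Changing the other coordinates one at a time bounds these differences by $CNs_j$ at every configuration. Thus $\operatorname{osc}(W_j)\le CN^2s_j$. $\blacksquare$

**Proof of Proposition 6.** For the Bayes error, consider
$$
Z=\sum_{j=1}^m\sum_{i=1}^n\xi_i\big(h_{ji}-\kappa(\delta\xi_i)\tau_{ji}\big),\tag{8}
$$
where $j$ indexes the blocks. Given the backbone spins, the terms are independent and have ranges of length $2|\xi_i|$. By Lemma 1(c), their conditional means under $P_y$ sum to $y\delta m$. Hoeffding's inequality gives $P_y(yZ\le0)\le e^{-\delta^2m/2}=e^{-z^2/2}$.

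For the lower bound, fix $W\in\mathcal W$. It suffices to show that
$$
P_+(W>0)-P_-(W>0)\le2\Phi\big(z/\sqrt{\bar\chi}\,\big)-1+C/N.\tag{9}
$$
The blocks may carry very unequal weights. We therefore separate the largest ones, as in the critical-index method for linear threshold functions (Servedio, 2007).

Order the blocks so that $s_1\ge\dots\ge s_m$. Let $k=N^{14}$, which is less than $m=z^2N^{32}$, and put
$$
V_0=\sum_{j\le k}W_j,\qquad V_1=\sum_{j>k}W_j,\qquad s^2=\sum_{j>k}s_j^2.
$$
On one block, $dP_y/dP_0$ lies in $[1-\rho,1+\rho]$ with $\rho=CN\delta=CN^{-15}$. Replacing the law of the first $k$ blocks by $P_0$, in both classes, thus changes the left side of (9) by at most $2k\rho\le C/N$. After this replacement, $V_0$ has the same law in both classes and is independent of $V_1$.

The bound on the density ratio also gives $(1-\rho)s^2\le\operatorname{Var}_y(V_1)\le(1+\rho)s^2$. By (4) and Cauchy–Schwarz,
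$$
\mathbb E_yV_1=\mathbb E_0V_1+y\nu,\qquad|\nu|\le zs/\sqrt{\bar\chi}.
$$

*Case 1: $s>N^3s_k$.* Each centered summand of $V_1$ is bounded by $CN^2s_k\le Cs/N$. By the Berry–Esseen inequality and the variance bound, the distribution function of $V_1$ under $P_y$ is uniformly within $C/N$ of that of $\mathcal N(\mathbb E_0V_1+y\nu,\,s^2)$. The two normal distribution functions differ by at most $2\Phi(|\nu|/s)-1$. Conditioning on $V_0$ proves (9).

*Case 2: $s\le N^3s_k$.* If $s=0$, then $V_1$ is constant and (9) is immediate. Otherwise, Chebyshev's inequality and $|\nu|\le Ns$ show that in both classes, with probability at least $1-2/N^2$,
$$
|V_1-\mathbb E_0V_1|\le2Ns\le2N^4s_k.
$$

We claim that $V_0$ is spread out on this scale. Let $j\le k$, and suppose that $W_j$ lies in an interval of length $s_k\le s_j$ with $P_0$-probability $1-\eta$. Center $W_j$ at the point of $[\inf W_j,\sup W_j]$ nearest to the midpoint of that interval. By (4),
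$$
s_j^2\le s_j^2/4+C\eta N^4s_j^2,
$$
so $\eta\ge cN^{-4}$. By the Kolmogorov–Rogozin inequality, $V_0$ lies in any interval of length $s_k$ with probability at most $CN^2/\sqrt k=CN^{-5}$. It therefore lies in any interval of length $4N^4s_k$ with probability at most $C/N$.

Hence, in both classes, the event $\{W>0\}$ agrees with $\{V_0+\mathbb E_0V_1>0\}$ outside a set of probability at most $C/N$. The latter event has the same probability in both classes, which proves (9). $\blacksquare$

**Proof of Theorem 7.** For (i), choose $\beta'>\beta$ with $(\Delta-1)\tanh\beta'<1$. At most $\Delta(\Delta-1)^{r-1}$ paths of length $r\ge1$ start at any vertex. The symmetric nonnegative matrices $\Gamma_{G_y,\beta'}$ thus have bounded row sums, and Proposition 4 applies.

For (ii), take any backbone and any admissible $N$, and set $m=\lceil\sqrt\chi\,\rceil N^{32}$. Then $z^2=\lceil\sqrt\chi\,\rceil\le N$. Since $\bar\chi\ge\kappa^2\chi$ and $\chi\le N$, Proposition 6 gives a pair of classes on at most $N^{34}$ variables with
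$$
R^*\le e^{-\sqrt\chi/2},\qquad R_{\rm lin}\ge\tfrac12-C\chi^{-1/4}.\tag{10}
$$
Adding independent uniform variables changes neither error. It remains to construct backbones with large $\chi$.

Choose $q\in(0,1)$ so small that $\bar\theta=(1-q)\theta+q\theta^2$ satisfies $(\Delta-1)\bar\theta>1$. For $r\ge1$, take a $\Delta$-regular graph $(V,E)$ with girth at least $2r+5$ and at most $4\Delta^{2r+5}$ vertices. Subdivide each edge independently with probability $q$, and attach a marked leaf to each subdividing vertex. The maximum degree is $\Delta$, and the number $n$ of marked leaves has mean $q|E|$.

Each $e\in E$ is the first edge of $2(\Delta-1)^{r+1}$ paths with $r+2$ edges in the original graph. By the girth condition, their last edges $e'$ are distinct. If both $e$ and $e'$ are subdivided, their marked leaves are joined by a path of length $4+r+k'$, where $k'$ counts the subdivided edges among the $r$ intermediate ones. Griffiths' inequalities give
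$$
\mathbb E[\mathbf 1^{\mathsf T}\Sigma\mathbf 1]\ge2|E|(\Delta-1)^{r+1}q^2\theta^4\bar\theta^{\,r}\ge q\theta^4\big((\Delta-1)\bar\theta\big)^r\,\mathbb E[n].
$$
Some outcome with $n\ge1$ therefore has
$$
\chi\ge\frac{\mathbf 1^{\mathsf T}\Sigma\mathbf 1}{n}\ge q\theta^4\big((\Delta-1)\bar\theta\big)^r.
$$
Its block has at most $N=M^r$ vertices, for an integer $M\ge2$ depending only on $\Delta$. Given a large $d$, take the largest $r$ with $M^{34r}\le d$. Then $\chi\ge d^{c}$, and (10) gives the claim after decreasing $c$. $\blacksquare$

**Proof of Theorem 8.** Suppose that $(\Delta-1)\theta^2<1$. Choose $\beta'>\beta$ so that $\theta'=\tanh\beta'$ satisfies the same inequality. In a decorated forest, two vertices $u,v$ are joined by at most four self-avoiding paths. Each has length at least $\operatorname{dist}(u,v)-1$, where the distance is measured in the underlying forest.

Root each nontrivial tree at a leaf, so that every vertex has at most $\Delta-1$ children. Let $Q_{uv}=1$ if $v$ is the parent of $u$, and $Q_{uv}=0$ otherwise. The matrix $Q^{\mathsf T}Q$ is diagonal and counts children, so $\|Q\|\le\sqrt{\Delta-1}$.

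Put $A=\sum_{r\ge0}(\theta'Q)^r$. The lowest common ancestor of $u$ and $v$ contributes $(\theta')^{\operatorname{dist}(u,v)}$ to $(AA^{\mathsf T})_{uv}$. Hence
$$
\|\Gamma_{G_y,\beta'}\|\le\frac4{\theta'}\|A\|^2\le\frac4{\theta'\,(1-\theta'\sqrt{\Delta-1})^2},
$$
and Proposition 4 applies.

For the examples, let the backbone be the complete $(\Delta-1)$-ary tree of depth $r$, with all leaves marked. The resulting graph is a decorated forest, and a block has at most $M^r$ vertices for some integer $M=M(\Delta)$. All rows of $\Sigma$ have the same sum, so
$$
\chi=1+\sum_{j=1}^r(\Delta-2)(\Delta-1)^{j-1}\theta^{2j}\ge\frac12\sum_{j=1}^r\big((\Delta-1)\theta^2\big)^j.
$$
Choose $r$ as in the previous proof. Then $\chi\ge d^c$ if $(\Delta-1)\theta^2>1$, and $\chi\ge c\log d$ in the case of equality. Both claims follow from (10). $\blacksquare$

**Proof of Proposition 9.** Let the backbone be a single marked vertex, so that each block is a triangle and $\bar\chi=1$. Fix an integer $z\ge1$, take $m=z^2N^{32}$, and let $N\to\infty$. Proposition 6 gives $\liminf R_{\rm lin}\ge\Phi(-z)$.

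Under $P_y$, the summands of (8) are bounded and i.i.d., with mean $y\delta$ and variance tending to $1-\kappa^2$. The central limit theorem gives
$$
\limsup R^*\le\Phi\big(-z/\sqrt{1-\kappa^2}\,\big).
$$
Since $\log\Phi(-z)\sim-z^2/2$ as $z\to\infty$, a uniform bound $R_{\rm lin}\le C(R^*)^c$ forces $c\le1-\kappa^2$. $\blacksquare$
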